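# BEST ATTAINABLE ACCURACY OF ROOT FINDING WITH REDUCIBLE ERRORS IN THE x-LEVELS

Claude

*Autonomous unpublished manuscript*

The root of a $\beta$-smooth regression function, with slopes between two positive constants, is sought at total cost $N$. At cost $\sigma^{-2}$ a level is set with error $\sigma Z$, where $Z$ has a known distribution with finite variance and with bounded support or monotone tails. The minimax mean-square error is shown to be of order $N^{-\beta/(\beta+1)}$ if and only if the distribution function of $Z$ is in the Zygmund class (Section 3). For every such $Z$ it is determined, up to a logarithmic factor that cannot always be removed, by the Lévy concentration function (Section 4).

**0. Introduction.** Dupač and Král [2] studied the Robbins-Monro (RM) procedure when the variance of the error in the $x$-level can be reduced to $1/K$ at cost $K$. At total cost $N$, and for a regression function $M$ with slopes between two positive constants, they obtained mean-square error $O(N^{-1/2})$. For bounded $M''$ they obtained $O(N^{-2/3})$. They showed these orders to be the best for their recursion with $K_n$ proportional to a power of $n$. We ask how much can be gained by an arbitrary sequential procedure.

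We take errors of the form $\sigma Z$, where the distribution of $Z$ is known and satisfies the tail condition (1.1). The answer depends on the fine structure of this distribution. The orders $N^{-1/2}$ and $N^{-2/3}$ are unimprovable exactly when its distribution function is in the Zygmund class. This class contains all laws with bounded density, but also some singular ones.

Outside it the gain can be a power of $N$. If the largest probability of an interval of length $h$ is of order $h^s$, $0\le s<1$, the best orders are $N^{-1/(1+s)}$ and $N^{-2/(2+s)}$. They are attained with bounded cost per experiment, so that increasing precision, on which the method of [2] rests, is then unnecessary.

Apart from [2], the closest work appears to be that of Ramdas et al. [7]. They find minimax rates for locating a threshold under uniform errors of prescribed width and a local antisymmetry condition. Hu et al. [4] give lower bounds for optimization with biased observations, the bias being chosen by an adversary. Extrapolation and multilevel versions of the RM procedure are developed in [3] and [1]. The upper estimate $O(N^{-\beta/(\beta+1)})$ is what extrapolation to $\sigma=0$ gives, and we claim no novelty for it. Our contribution consists of the lower bounds and the faster rates.

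We use the standard two-point method [10], higher-order kernels as in Polyak and Tsybakov [6], and a random choice of precision as in Rhee and Glynn [8]. The interlacing argument of Lemma 4.1 goes back to Steutel's work [9] on mixtures of exponential distributions.

**1. Assumptions and notation.** Let $Z$ be a rv with $EZ=0$, $EZ^2\le1$, distribution $\mu$ and distribution function $F$. We assume throughout that for some $L\ge0$

(1.1) on each of the half-lines $z>L$ and $z<-L$, $\mu$ has a density $f\le1$ which is non-increasing in $|z|$.

Nothing is required on $[-L,L]$. In particular, (1.1) holds for every bounded $Z$.

An experiment at level $x\in R$ and scale $0<\sigma\le1$ costs $\sigma^{-2}$ and yields only the response
$$y=M(x+\sigma Z)+V_{x+\sigma Z}.$$
Each experiment uses a new independent copy of $Z$. Given the past and the realized level $u$, the second term is distributed as $V_u$. This distribution is measurable in $u$, and
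$$EV_u=0,\qquad \operatorname{Var}V_u\le C_0,\qquad u\in R. \tag{1.2}$$
Let $0<C_1<C_2$ and $\beta\ge1$. The function $M$ and its root $\theta$ satisfy
$$C_1\le\frac{M(x_2)-M(x_1)}{x_2-x_1}\le C_2\quad(x_1\ne x_2),\qquad|\theta|\le1. \tag{1.3}$$
If $\beta>1$, we also require, with $k=\lceil\beta\rceil-1$,
$$|M^{(k)}(x_2)-M^{(k)}(x_1)|\le C_3|x_2-x_1|^{\beta-k}. \tag{1.4}$$
The values $\beta=1,2$ correspond to Theorems 3.2 and 3.3 of [2].

A procedure chooses levels and scales sequentially, possibly at random, spends at most $N\ge1$, and returns an estimate $\hat\theta$. It may depend on $N,\mu,\beta$ and $C_0,\dots,C_3$. Put
$$R_N=\inf\sup E(\hat\theta-\theta)^2,$$
the infimum being over all procedures and the supremum over all $M,V$ satisfying (1.2)–(1.4).

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\mu,\beta,C_0,\dots,C_3$ and on fixed auxiliary functions. We write $A\asymp B$ for $cB\le A\le CB$.

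The concentration function is
$$Q(h)=\sup_zP(|Z-z|\le h),\qquad h>0.$$
Covering an interval by shorter ones, and using $P(|Z|\le2)\ge\frac34$, we get
$$Q(2h)\le2Q(h),\qquad Q(vh)\le2vQ(h)\quad(v\ge1),\qquad Q(h)\ge\tfrac14\min(h,1). \tag{1.5}$$
Define
$$h_N=\sup\{0<h\le1:\ Nh^{2\beta}Q(h)^2\le1\}. \tag{1.6}$$
By (1.5), $h_N\to0$ and $Nh_N^{2\beta}Q(h_N)^2\asymp1$.

**2. Two basic inequalities.** Fix an odd $C^\infty$ function $g$ vanishing outside $(-1,1)$, with $|g|\le1$ and $g(\frac12)=1$. Put
$$G(r)=\min(r,1)+\sup_z|Eg((Z-z)/r)|.$$

LEMMA 2.1. *If $0<h\le1$ and $\sigma G(h/\sigma)\le\Lambda$ for all $0<\sigma\le1$, then*
$$R_N\ge c\min(h^{2\beta},N^{-1}\Lambda^{-2}).$$

PROOF. Let all $V_u$ be normal with variance $C_0$ and density $\mathfrak n$. Let $d=\varepsilon\min(h^\beta,N^{-1/2}\Lambda^{-1})$ and
$$M_0(u)=\tfrac12(C_1+C_2)(u-h/2),\qquad M_1(u)=M_0(u)-d\,g(u/h).$$
For a small constant $\varepsilon\le1$, both functions satisfy (1.4) and the slope condition. As $M_1(h/2)=-d$ and $M_1(h)>0$, their roots lie in $[0,1]$ and differ by at least $d/C_2$.

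Consider one experiment $(x,\sigma)$. Put $X=x+\sigma Z$, $z=-x/\sigma$, $r=h/\sigma$, and
$$q=P(|X|\le h),\qquad q'=P(|X|\le L+5),\qquad\bar g=Eg(X/h).$$
Then $|\bar g|\le q\le q'$. The response has density $p_i(y)=E\mathfrak n(y-M_i(X))$ under $M_i$. The two functions agree when $|X|>h$, and both are $O(h)$ when $|X|\le h$. Hence, by the mean value theorem,
$$|p_1(y)-p_0(y)-d\,\bar g\,\mathfrak n'(y)|\le C\,d\,hq\,\mathfrak n(y)e^{C|y|}.$$
Also $p_0(y)\ge cq'\mathfrak n(y)e^{-C|y|}$. The Kullback-Leibler divergence $I$ of $p_1$ from $p_0$ vanishes if $q=0$, and otherwise
$$I\le\int\frac{(p_1-p_0)^2}{p_0}\le Cd^2\,\frac{(|\bar g|+hq)^2}{q'}. \tag{2.1}$$

We claim that the last fraction is at most $CG(r)^2$. If $|z|\le L+3$, this follows from $q'\ge P(|Z|\le2)\ge\frac34$ and $hq\le\min(r,1)$. In the remaining cases we bound it by $4q^2/q'\le4$, which suffices for $r\ge1$. If $r<1$ and $z>L+3$, then (1.1) gives
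$$q\le2rf(z-1),\qquad q'\ge P(z-2\le Z\le z-1)\ge f(z-1),$$
so that $q^2/q'\le4r^2$. The case $z<-L-3$ is symmetric.

Thus $I\le Cd^2\Lambda^2\sigma^{-2}$. By the chain rule, the divergence between the two distributions of the whole record of any procedure is at most $Cd^2\Lambda^2N\le C$. When the divergence is at most $C$, every test has an error probability of at least $\frac14e^{-C}$ under one of the two hypotheses ([10], Theorem 2.2). Taking the test that chooses the root nearer to $\hat\theta$, we get $R_N\ge cd^2$. □

For the upper estimates we use the Banach algebra $\mathcal A$ of real signed measures on $R$, under convolution, with norm
$$\|\nu\|=\int(1+|t|)\,|\nu|(dt).$$
We identify a density with its measure. We write $\delta_u$ for the unit mass at $u$, $\mathcal L(X)$ for the distribution of $X$, and $\hat\nu(\xi)=\int e^{i\xi t}\nu(dt)$. The image of $\nu$ under $t\mapsto ht$ is denoted by $\nu_h$.

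Fix an even real Schwartz function $\varphi$ with $\hat\varphi=1$ on $[-1,1]$ and $\hat\varphi=0$ outside $(-2,2)$. All its moments of positive order vanish. For $0<h\le2$ we have $\|\varphi_h\|\le C$ and
$$\|\varphi_h*(\delta_u-\delta_{u'})\|\le Ch^{-1}|u-u'|(1+|u|+|u'|), \tag{2.2}$$
$$\|\nu-\varphi_h*\nu\|\le Ch^j\|\nu^{(j)}\|,\qquad j=0,1,2, \tag{2.3}$$
provided the distributional derivative $\nu^{(j)}$ is in $\mathcal A$. For (2.2), integrate the derivative of $\varphi_h$. For (2.3), note that $\delta_0-\varphi$ has rapidly decreasing first and second primitives.

A *design* is a signed measure $D$ on $R\times(0,1]$ with finite *weight*
$$\int(1+|t|)\,\sigma^{-1}\,|D|(dt,d\sigma).$$
It *realizes* the element $\int\mathcal L(t+\sigma Z)\,D(dt,d\sigma)$ of $\mathcal A$. Let $w(\nu)$ be the infimum of the weights of the designs realizing $\nu$. Adding designs, convolving them in $t$, and dilating them, we find
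$$w(\nu+\nu')\le w(\nu)+w(\nu'),\quad w(\nu*\kappa)\le w(\nu)\|\kappa\|,\quad w(\nu_h)\le h^{-1}w(\nu)\ \ (h\le1). \tag{2.4}$$
Inverting $\delta_0-\rho$ by the geometric series, we also find that
$$\psi=\psi*\kappa*\lambda+\psi*\rho,\quad\|\rho\|\le\tfrac12\qquad\text{imply}\qquad w(\psi)\le2\|\psi\|\,\|\kappa\|\,w(\lambda). \tag{2.5}$$
Of these operations, only dilation introduces new scales $\sigma$.

In (2.5) take $\psi=\varphi$, $\kappa=\delta_0$, $\lambda=\mathcal L(\tau Z)$ and $\rho=\varphi_{1/2}*(\delta_0-\lambda)$. The identity holds since $\varphi*\varphi_{1/2}=\varphi$, and $\|\rho\|\le C\tau$ by (2.2). With $\tau$ small, we see that $\varphi$ is realized by a design with a single scale. By (2.4),
$$w(\varphi_h)\le C/h,\qquad0<h\le1. \tag{2.6}$$

LEMMA 2.2. *Suppose a design $D$ of weight $W$ realizes $\varphi_h$, $0<h\le1$. Then some procedure using only the scales of $D$ has mean-square error at most $C(h^{2\beta}+W^2/N)$ under (1.2)–(1.4). Consequently*
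$$R_N\le C\big(h^{2\beta}+w(\varphi_h)^2/N\big).$$

PROOF. Put $W'=\int(1+|t|)\sigma\,|D|(dt,d\sigma)$. Since $D$ has total mass 1, the Schwarz inequality gives $WW'\ge1$. Draw independent pairs $(t_n,\sigma_n)$ from the distribution $(1+|t|)\sigma|D|/W'$, so that $E\sigma_n^{-2}=W/W'$. Set
$$\zeta_n=\frac{W'}{(1+|t_n|)\sigma_n}\,\frac{dD}{d|D|}(t_n,\sigma_n).$$
Let $\Pi$ be the projection on $[-1,1]$, let $x_1=0$, and define
$$x_{n+1}=\Pi\Big(x_n-\frac{2}{C_1(n+1)}\,\zeta_ny_n\Big), \tag{2.7}$$
where $y_n$ is the response at level $x_n+t_n$ and scale $\sigma_n$.

Given the past, $\zeta_ny_n$ has expectation $M^*(x_n)$, where $M^*(x)=\int M(x+u)\varphi_h(u)\,du$. Taylor's formula gives $|M^*-M|\le Ch^\beta$, whence
$$2(x-\theta)M^*(x)\ge C_1(x-\theta)^2-Ch^{2\beta}.$$
Further, $E(y_n^2\mid x_n,t_n,\sigma_n)\le C(1+|t_n|)^2$, so that $E(\zeta_ny_n)^2\le CWW'$. Therefore $e_n=E(x_n-\theta)^2$ satisfies
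$$e_{n+1}\le\Big(1-\frac2{n+1}\Big)e_n+\frac{Ch^{2\beta}}{n+1}+\frac{CWW'}{(n+1)^2}.$$
Multiplying by $n(n+1)$ and summing, we obtain
$$e_{n+1}\le C\big(h^{2\beta}+WW'/(n+1)\big).$$
This also holds for $n=0$.

Take $n=\lfloor NW'/(2W)\rfloor$, so that $WW'/(n+1)\le2W^2/N$. By Markov's inequality the event $\sum_{j\le n}\sigma_j^{-2}\le N$ has probability at least $\frac12$. Draw the $n$ pairs in advance, conditionally on this event, and return $x_{n+1}$. The cost is then at most $N$, and the mean-square error is at most $2e_{n+1}$. □

**3. Case of diffuse errors.** The function $F$ is in the Zygmund class if
$$|F(z+t)-2F(z)+F(z-t)|\le Ct\qquad\text{for all } z\in R,\ t>0. \tag{3.1}$$

THEOREM 3.1. *Suppose the assumptions of Section 1 hold. If $F$ satisfies (3.1), then*
$$R_N\asymp N^{-\beta/(\beta+1)}.$$
*If it does not, then*
$$R_N=o(N^{-\beta/(\beta+1)}).$$

PROOF. Assume (3.1). As $g'$ is even and has integral zero, integration by parts gives
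$$Eg((Z-z)/r)=-\tfrac12\int g'(u)\{F(z+ru)-2F(z)+F(z-ru)\}\,du.$$
Hence $G(r)\le Cr$, and Lemma 2.1 applies with $\Lambda=Ch$. The choice $h=N^{-1/(2\beta+2)}$ yields the lower estimate. The same choice in Lemma 2.2 and (2.6) yields the upper one.

Now assume that (3.1) fails. It suffices to prove
$$h\,w(\varphi_h)\to0\qquad\text{as }h\to0. \tag{3.2}$$
Indeed, Lemma 2.2 with $h=\varepsilon N^{-1/(2\beta+2)}$ then gives $\limsup N^{\beta/(\beta+1)}R_N\le C\varepsilon^{2\beta}$ for every $\varepsilon>0$.

Put $\Delta=\varphi-\varphi_2$, so that $\hat\Delta$ is supported in $\frac12\le|\xi|\le2$, and let
$$\Gamma(r)=\sup_z|(\Delta_r*\mu)(z)|\le C/r.$$
We first show that $\Gamma$ is unbounded; this is the classical dyadic criterion for (3.1). The function $F*\Delta_r$ has derivative $\Delta_r*\mu$ and spectrum in $1/(2r)\le|\xi|\le2/r$. Were $\Gamma$ bounded, the inequalities of Bohr and Bernstein would give $|F*\Delta_r|\le Cr$ and $|(F*\Delta_r)''|\le C/r$. The series $F*\varphi+\sum_{j\ge1}F*\Delta_{2^{-j}}$ would then converge uniformly, necessarily to $F$. The left side of (3.1) would be at most
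$$Ct+C\sum_{j\ge1}\min(2^{-j},t^22^j)\le Ct,$$
contrary to assumption.

In the next three paragraphs, $C$ depends on $\varphi$ only. Given $r'>0$, choose $r$ at which the bounded function $\Gamma(r)\min(r/r',r'/r)$ reaches at least half of its supremum. Then $\Gamma(r)\ge\Gamma(r')/2$ and
$$\Gamma(vr)\le2\max(v,1/v)\,\Gamma(r),\qquad v>0. \tag{3.3}$$
Thus (3.3) holds for values of $r$ with $\Gamma(r)$ arbitrarily large. Fix such an $r$, and a point $z_0$ with $|(\Delta_r*\mu)(z_0)|\ge\Gamma(r)/2$. Put $\gamma=r\Gamma(r)$ and $T=(Z-z_0)/r$, and let $\chi$ be the characteristic function of $T$. Define
$$\lambda=\int_{1/2}^2\hat\Delta(v)\,\mathcal L(vT)\,dv,\qquad\text{so that}\qquad\hat\lambda(\xi)=\int_0^\infty\xi^{-1}\hat\Delta(u/\xi)\chi(u)\,du\quad(\xi>0).$$
Fourier inversion gives $\operatorname{Re}\hat\lambda(1)=\pi E\Delta(T)=\pi r(\Delta_r*\mu)(z_0)$. Hence $|\hat\lambda(1)|\ge\frac32\gamma$.

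The function $\Theta=\sum_{j=-2}^2\Delta_{2^j}$ has $\hat\Theta=1$ on $[\frac14,4]$, and $|\Theta*\mathcal L(T)|\le C\gamma$ by (3.3). For a smooth function $a$ supported in $[\frac14,4]$, it follows that
$$\Big|\int a\chi\Big|=\Big|\int\hat a\cdot(\Theta*\mathcal L(T))\Big|\le C\gamma\int|\hat a|.$$
Apply this to $a(u)=\xi^{-1}\hat\Delta(u/\xi)$, $u>0$, and to its first two derivatives in $\xi$. We find that $\hat\lambda,\hat\lambda',\hat\lambda''$ are bounded by $C\gamma$ on $[\frac12,2]$. Consequently there is $0<\varepsilon_0<\frac12$, depending on $\varphi$ only, such that $|\hat\lambda|\ge\gamma$ on the set
$$\Omega=\{\xi:\ ||\xi|-1|\le\varepsilon_0\}.$$

Let $\omega$ be an even real Schwartz function with $\hat\omega$ supported in $\Omega$. Define a real function $\kappa$ by $\hat\kappa=\hat\omega/\hat\lambda$ on $\Omega$ and $\hat\kappa=0$ elsewhere. Then $\hat\kappa$ and $\hat\kappa''$ are bounded by $C(\omega)/\gamma$. Plancherel's theorem and the Schwarz inequality give $\|\kappa\|\le C(\omega)/\gamma$. For $h\le\min(1,r/2)$, the measure $\lambda_h$ is realized with scales $\sigma=vh/r$ and shifts $t=-\sigma z_0$, at weight at most $C(r/h+|z_0|)$. Since $\omega_h=\lambda_h*\kappa_h$ and $\|\kappa_h\|\le\|\kappa\|$, we get
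$$\limsup_{h\to0}h\,w(\omega_h)\le C(\omega)\,r/\gamma=C(\omega)/\Gamma(r).$$
Neither $\Omega$ nor $C(\omega)$ depends on $r$. Hence $h\,w(\omega_h)\to0$.

By a smooth even partition of unity applied to $\hat\Delta$, the function $\Delta$ is a finite sum of dilates of such functions $\omega$. Thus $h\,w(\Delta_h)\to0$. Finally, for fixed $J$,
$$\varphi_h=\varphi_{2^Jh}+\sum_{j=0}^{J-1}\Delta_{2^jh},$$
so that $\limsup_{h\to0}h\,w(\varphi_h)\le C2^{-J}$ by (2.6). This proves (3.2). □

REMARK 3.1. The lower estimate uses only infinitely differentiable $M$ and normal $V_u$, and it applies to normal $Z$. Under the assumptions of [2], no procedure can therefore improve uniformly on the orders $N^{-1/2}$ and $N^{-2/3}$, even if both errors are known to be normal.

REMARK 3.2. The dividing line is not absolute continuity. There are singular distribution functions on an interval that satisfy the Zygmund condition [5], while the arcsine distribution has a density and violates it.

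**4. Case of concentrated errors.** We now determine the size of the possible gain. Put $\ell(h)=\log(e/Q(h))$.

THEOREM 4.1. *Suppose the assumptions of Section 1 hold. Then*
$$c\,h_N^{2\beta}\le R_N\le C\inf_{0<h\le1}\Big\{h^{2\beta}+\frac{\ell(h)^2}{NQ(h)^2}\Big\}\le C\,h_N^{2\beta}\log^2(N+1). \tag{4.1}$$
*Suppose further that for some $0\le s<1$*
$$Q(vh)\le Cv^sQ(h),\qquad v\ge1,\ 0<h\le1. \tag{4.2}$$
*Then $R_N\asymp h_N^{2\beta}$. This order is attained by procedures whose cost per experiment is bounded independently of $N$.*

The difficulty in the upper estimate is that nothing is assumed about the characteristic function of $Z$. We shall center $Z$ at a point of large concentration and multiply it by an exponential variable. The following lemma then supplies an inverse of controlled norm.

LEMMA 4.1. *Let $Y$ take finitely many values, with $p=P(Y=0)>0$. Let $S$ be standard exponential and independent of $Y$. Then $\mathcal L(SY)$ has an inverse $\kappa$ in $\mathcal A$, and $\|\kappa\|\le3/p+EY^2$.*

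PROOF. Put $H(z)=E(z-Y)^{-1}$. The characteristic function of $SY$ is $zH(z)$ with $z=1/(i\xi)$. Between consecutive poles, $H$ decreases from $+\infty$ to $-\infty$ with $H'<0$. It thus has one simple zero $y_j\ne0$ in each gap and, by a count of degrees, no others. Comparing residues and values at $z=0$, and noting that both sides are bounded at infinity, we obtain
$$\frac1{zH(z)}=\frac1p-\sum_jc_j\frac z{z-y_j},\qquad c_j=-\frac1{y_j^2H'(y_j)}>0.$$
Expansion at infinity gives $\sum c_j=1/p-1$ and $\sum c_jy_j^2=\operatorname{Var}Y$. The inverse is therefore
$$\kappa=p^{-1}\delta_0-\sum_jc_j\,\mathcal L(Sy_j).$$
The bound follows from $\|\mathcal L(Sy)\|=1+|y|\le2+y^2$. □

An exponential scale takes inadmissibly large values as well as expensive small ones. We remove both, working on one band of frequencies at a time.

LEMMA 4.2. *There is $0<c_0\le\frac14$ with the following property. If $0<a<b\le1$, $Q(b)\le4Q(a)$, $0<\eta\le\frac14$ and*
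$$J:=\int_0^\eta Q(b/t)\,dt\le c_0Q(b), \tag{4.3}$$
*then $\varphi_a-\varphi_b$ is realized by a design with scales in $[\eta,1]$ and weight at most $C\log(1/\eta)/Q(b)$.*

PROOF. By (1.1), there is $z_0$ with $|z_0|\le L+2$ such that $X=Z-z_0$ satisfies
$$p:=P(|X|\le a)\ge Q(a)/2\ge Q(b)/8.$$
Choose a function $X'$ of $X$ that takes finitely many values, vanishes when $|X|\le a$, and satisfies $E\{(X-X')^2;\,|X|>a\}\le(ap)^2$. The second moments of $X$ and $X'$ are at most $C$.

Let $0<\tau<1$. Until $\tau$ is fixed below, constants do not depend on it. By Lemma 4.1, $\mathcal L(\tau SX')$ has an inverse $\kappa$ with $\|\kappa\|\le C/p$.

Fix a smooth function with values in $[0,1]$, equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$. Split the density $\tau^{-1}e^{-\sigma/\tau}$ of $\tau S$ as $k^-+k+k^+$. Here $k^-$ is its restriction to $(0,\eta)$ and $k^+$ is its product with the fixed function. Thus $0\le k\le1/\tau$, and $k$ is supported in $[\eta,1]$. Correspondingly,
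$$\mathcal L(\tau SX)=\lambda^-+\lambda+\lambda^+,\qquad\lambda=\int k(\sigma)\,\mathcal L(\sigma X)\,d\sigma,$$
with $\lambda^\pm$ defined in the same way from $k^\pm$. The measure $\lambda$ is realized with shifts $t=-\sigma z_0$ and scales in $[\eta,1]$, at weight at most
$$(L+3)\,\tau^{-1}\int_\eta^1\sigma^{-1}d\sigma. \tag{4.4}$$

Put $\psi=\varphi_a-\varphi_b$ and $\tilde\psi=\varphi_{a/2}*(\delta_0-\varphi_{2b})$. Fourier transforms show that $\psi*\tilde\psi=\psi$. Hence $\psi=\psi*\kappa*\lambda+\psi*\rho$, where
$$\rho=\kappa*\tilde\psi*\{\mathcal L(\tau SX')-\mathcal L(\tau SX)+\lambda^++\lambda^-\}.$$
We estimate the three contributions to $\rho$.

First, apply (2.2) and treat the events $|X|\le a$ and $|X|>a$ separately, the latter by the Schwarz inequality. This gives
$$\|\tilde\psi*\{\mathcal L(\tau SX')-\mathcal L(\tau SX)\}\|\le\frac{C\tau}a\,E\{|X-X'|(1+|X|+|X'|)\}\le C\tau p. \tag{4.5}$$

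Second, we have
$$\int(1+\sigma)\big(|k^+|+|(k^+)''|\big)\,d\sigma\le C\tau^{-2}e^{-1/(2\tau)}\le C\tau.$$
Given $X=x\ne0$, the contribution to $\lambda^+$ has density $u\mapsto k^+(u/x)/|x|$. Its norm is at most $C\tau(1+|x|)$, and that of its second derivative at most $C\tau(1+|x|)/x^2$. The first bound also holds for the point mass arising when $x=0$. Thus (2.3) with $j=0,2$ yields
$$\|\tilde\psi*\lambda^+\|\le C\tau E\{(1+|X|)\min(1,b^2/X^2)\}\le C\tau\Big\{\int_0^1Q(bt^{-1/2})\,dt+b\Big\}\le C\tau Q(b), \tag{4.6}$$
the last step by (1.5).

Third, given $X=x$, the contribution to $\lambda^-$ is supported in $|u|\le\eta|x|$ and has mass at most $\eta/\tau$. For $x\ne0$, its density has total variation $2/(\tau|x|)$. Thus (2.3) with $j=0,1$ yields
$$\|\tilde\psi*\lambda^-\|\le\frac C\tau E\{(1+\eta|X|)\min(\eta,b/|X|)\}\le\frac C\tau(J+\eta b)\le\frac{CJ}\tau. \tag{4.7}$$
Here we used $E\min(\eta,b/|X|)=\int_0^\eta P(|X|<b/t)\,dt\le J$ and $\eta b\le4\eta Q(b)\le4J$.

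Together, (4.3) and (4.5)–(4.7) give $\|\rho\|\le C(\tau+c_0/\tau)$. Fix first $\tau$ and then $c_0$ so that this is at most $\frac12$. The assertion follows from (2.5) and (4.4). □

PROOF OF THEOREM 4.1. By (1.5), $G(r)\le5Q(r)$, and hence $\sigma G(h/\sigma)\le10Q(h)$. Lemma 2.1 with $h=h_N$ gives the first inequality in (4.1).

Let $0<h<1$. We construct $1=b_0>b_1>\dots>b_m=h$ as follows. Given $b_j$, take the largest of the numbers $2^{-i}b_j$, $i\ge1$, at which $Q$ is at most $Q(b_j)/2$. If it exists and exceeds $h$, call it $b_{j+1}$. Otherwise put $b_{j+1}=h$ and stop.

By (1.5) and the monotonicity of $Q$, we have $Q(b_j)\le4Q(b_{j+1})$ at every step. At every step but the last, $Q$ is at least halved. Hence
$$\sum_{j<m}1/Q(b_j)\le2/Q(h).$$
Since $J\le\eta$, the choice $\eta=c_0Q(h)$ satisfies (4.3) for each $b=b_j$. Apply Lemma 4.2 to each difference in
$$\varphi_h=\varphi+\sum_{j<m}(\varphi_{b_{j+1}}-\varphi_{b_j}).$$
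We obtain
$$w(\varphi_h)\le C\ell(h)/Q(h), \tag{4.8}$$
which for $h=1$ is contained in (2.6). Lemma 2.2 now gives the second inequality in (4.1). The third follows on taking $h=h_N$, because $Q(h_N)^2\ge c/N$.

Under (4.2) we have $J\le C\eta^{1-s}Q(b)$, so that (4.3) holds with one constant $\eta$ for all $b$. The same construction then realizes $\varphi_h$ at weight at most $C/Q(h)$, with scales bounded away from zero independently of $h$. Lemma 2.2 with $h=h_N$ completes the proof. □

COROLLARY 4.1. *Suppose the assumptions of Section 1 hold. If $Q(h)\asymp h^s$ for $0<h\le1$, where $0\le s\le1$, then*
$$R_N\asymp N^{-\beta/(\beta+s)}.$$
*Moreover, $R_N=O(N^{-1})$ if and only if $\mu$ has an atom.*

PROOF. For $s<1$, condition (4.2) holds. For $s=1$, $F$ is Lipschitz and Theorem 3.1 applies. An atom gives $s=0$. Without atoms, $Q(h_N)\to0$ and $NR_N\ge c\,Q(h_N)^{-2}\to\infty$. □

EXAMPLE 1. Let $Z$ be the sine of a uniformly distributed phase, as for a level disturbed by a vibration of adjustable amplitude. Then $s=\frac12$, and the orders $N^{-1/2}$ and $N^{-2/3}$ are replaced by $N^{-2/3}$ and $N^{-4/5}$. For the centered Cantor distribution, $s=\log2/\log3$.

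EXAMPLE 2. Let $Z=\pm1$ with equal probabilities. These are the errors used in [2] to show that precision must not grow too slowly in the recursion studied there. Nevertheless $R_N\asymp N^{-1}$. In this case the reason is elementary: with $m(x,\sigma)=EM(x+\sigma Z)$,
$$M(x)=m(x+\tfrac12,\tfrac12)+m(x-\tfrac12,\tfrac12)-m(x,1).$$

EXAMPLE 3. The factor $\ell(h)^2$ in (4.1) cannot be omitted. Let $Z$ have density $\frac12\log(1/|z|)$ on $[-1,1]$. Then $Q(h)=h\log(e/h)$ for $h\le1$, so that
$$h_N^{2\beta}\asymp\big(N\log^2(N+1)\big)^{-\beta/(\beta+1)}.$$
On the other hand, (3.1) holds. For $|z|\ge2t$, use $|F''(u)|\le1/(2|u|)$. For $|z|<2t\le\frac23$, note that $F(z)+\frac12z\log|z|$ is linear on $[-1,1]$, and that the second difference of $z\log|z|$ is continuous and homogeneous of degree one in $(z,t)$. The case $t>\frac13$ is trivial.

Hence $R_N\asymp N^{-\beta/(\beta+1)}$. Since $\ell(h)/Q(h)\asymp1/h$, this is exactly the order of the infimum in (4.1).

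**5. Generalization.** The logarithmic gap in (4.1) disappears, for every admissible $Z$, as soon as the cost is a lower power of the precision than in [2].

THEOREM 5.1. *Retain the assumptions of Section 1, but let an experiment cost $\sigma^{-2\alpha}$ for a fixed $0\le\alpha<1$. Define $h_N$ by (1.6) with $Q$ replaced by*
$$Q_\alpha(h)=\sup_{0<\sigma\le1}\sigma^\alpha Q(h/\sigma).$$
*Then $R_N\asymp h_N^{2\beta}$, with constants depending also on $\alpha$. In particular, $Q(h)\asymp h^s$ for $0<h\le1$ implies $R_N\asymp N^{-\beta/(\beta+\min(s,\alpha))}$.*

PROOF. The function $Q_\alpha$ is non-decreasing and satisfies (1.5), so $Nh_N^{2\beta}Q_\alpha(h_N)^2\asymp1$. The proof of Lemma 2.1 applies under the hypothesis $\sigma^\alpha G(h/\sigma)\le\Lambda$, which holds with $\Lambda=5Q_\alpha(h)$. This gives the lower estimate.

Replace the factors $\sigma^{\pm1}$ by $\sigma^{\pm\alpha}$ in the weight, in $W'$, in the sampling distribution and in $\zeta_n$. Lemma 2.2 remains valid, and the last inequality of (2.4) holds with $h^{-\alpha}$. The integral in (4.4) is now at most $1/(1-\alpha)$. Thus (4.8) becomes $w(\varphi_h)\le C/Q(h)$, and by dilation
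$$w(\varphi_h)\le\frac C{\sigma^\alpha Q(h/\sigma)},\qquad h\le\sigma\le1.$$
For $\sigma<h$ we have $\sigma^\alpha Q(h/\sigma)\le h^\alpha\le4h^\alpha Q(1)$. Therefore $w(\varphi_h)\le C/Q_\alpha(h)$, and Lemma 2.2 gives the upper estimate. The last assertion follows from $Q_\alpha(h)\asymp h^{\min(s,\alpha)}$. □

The procedures that improve on [2] use the exact distribution of $Z$ and a budget known in advance. We have not determined how much of the gain survives when that distribution is known only approximately. The multidimensional problem is also left open, since Lemma 4.1 depends on the ordering of the real line.
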